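# A SHORT PROOF OF LOCAL CONVERGENCE FOR A STABILIZED PRIMAL-DUAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente and Wright proved that a stabilized primal-dual interior-point method converges q-quadratically from points near a strictly complementary primal-dual solution, assuming second-order sufficiency and the Mangasarian-Fromovitz constraint qualification. We give a short, self-contained proof of their theorem that covers the same starting points. The step is split into a component along the set of optimal multipliers and a component orthogonal to it. One estimate for each component shows both that the step exists and that it is of the order of the residual. The quadratic rate relies on Lipschitz continuity of the second derivatives, which the original proof uses tacitly. An example shows that this condition cannot be dropped.

**Key words.** Nonlinear Programming, Degeneracy, Interior-Point Methods, Quadratic Convergence.

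**AMS subject classifications.** 90C30, 90C31

## 1. Introduction

This paper concerns the nonlinear program

$$\min f(x), \quad \text{subject to } g(x)=0,\ x\ge 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. We write $w=(x,\lambda,z)$ for a primal-dual point and $\ell(w)=f(x)+g(x)^T\lambda-x^Tz$ for the Lagrangian. The Karush-Kuhn-Tucker (KKT) conditions are

$$\nabla f(x)+\nabla g(x)\lambda-z=0,\qquad g(x)=0,\qquad \min(x,z)=0, \tag{1.2}$$

the minimum being taken componentwise.

When the active constraint gradients are dependent, the multipliers need not be unique and the Jacobian of the KKT equations is singular. Vicente and Wright [9] stabilize the primal-dual Newton step by keeping the diagonal coefficients in the linearized complementarity equations above a multiple of the KKT residual. Their main result [9, Theorem 4.3] is q-quadratic convergence near strictly complementary multipliers, under second-order sufficiency and the Mangasarian-Fromovitz constraint qualification (MFCQ).

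The difficult point is to show that the step is of the order of the residual. In [9], this is done by a singular value decomposition of the active constraint Jacobian, two block eliminations, and estimates of the blocks of a $4\times4$ system. That proof also imports an error bound from [1, 6]. A similar decomposition appears in Wright's analysis of path-following steps [11]. We know of no later proof for the method of [9].

The closest other work deals with stabilized sequential quadratic programming (SQP), introduced by Wright [10]. Hager [5] analyzes that method through stability theory for variational problems. Fernández and Solodov [2] and Izmailov and Solodov [8] weaken the assumptions, combining an error bound, results on the solvability and length of the step, and the abstract convergence framework of Fischer [3]. Wu, Wang, and Hu [12] have recently derived the step bound for nearby subproblem solutions from a primal error bound, citing [2, 8] for solvability. Yamashita and Yabe [13] treat another interior-point method for degenerate problems. These results concern iterations different from that of [9], in which the equality constraints are not regularized and each bound has its own weight.

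Our proof uses only Taylor's theorem, orthogonal projection, and compactness. Let $T$ be the subspace along which the optimal multipliers can vary. The KKT Jacobian is injective on $T^\perp$, and this fact gives both the error bound and a bound on the part of the step in $T^\perp$. A single inner product with the linearized constraints bounds the part in $T$. The same estimates show that the step matrix is nonsingular. No variable is eliminated and no inverse is estimated.

Several of the ideas have precedents. Separating the degenerate multiplier directions, and noting that the constraints vanish to second order when paired with them, is the purpose of the decomposition in [9]; see in particular (4.26) there. Pairings of this kind also occur in the literature on stabilized SQP [2, 8]. Our error bound argument is an elementary case of the characterization of noncritical solutions by Izmailov, Kurennoy, and Solodov [7]. The final induction is the usual one for nonisolated solutions [3, 9]. What we add is the direct argument of Lemma 4.1.

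Sections 2 and 3 state the assumptions and the method, and Section 4 contains the whole proof. Section 5 examines the role of the assumptions.

## 2. Assumptions and Notation

Fix a point $x^*$, put $\nabla g^*=\nabla g(x^*)$, and define

$$B=\{i: x_i^*>0\},\qquad N=\{i:x_i^*=0\},\qquad \mathcal S=\{(x^*,\lambda,z)\ \text{satisfying (1.2)}\}.$$

The assumptions of [9] are the following.

**A.1** $f$ and $g$ are twice continuously differentiable near $x^*$.

**A.2** $\mathcal S$ is nonempty.

**A.3** Some $w^*\in\mathcal S$ has $z_N^*>0$.

**A.4** There is $\xi>0$ such that $u^T\nabla^2_{xx}\ell(w^*)u\ge\xi\|u\|^2$ whenever $w^*\in\mathcal S$, $\nabla g^{*T}u=0$, and $u_N=0$.

**A.5** (MFCQ) $\nabla g^*$ has full column rank, and some vector $d$ satisfies $\nabla g^{*T}d=0$ and $d_N>0$.

One further condition is not listed in [9] but is used there, in the Taylor expansion of $\nabla_x\ell$ in Lemma 4.2. Section 5 shows that the quadratic rate can fail without it.

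**A.6** The second derivatives of $f$ and $g$ are Lipschitz continuous near $x^*$.

All norms are Euclidean, $e$ is the vector of ones, and $y_-=\min(y,0)$. The KKT residual is

$$\mu(w)=\|(\nabla_x\ell(w),\,g(x),\,\min(x,z))\|,$$

and we abbreviate it to $\mu$ at the current point. For $\gamma,\epsilon>0$, set

$$\mathcal S_\gamma=\{w^*\in\mathcal S: z_N^*\ge\gamma e\},\qquad \mathcal N_\gamma(\epsilon)=\{w:\|w-w^*\|\le\epsilon\ \text{for some } w^*\in\mathcal S_\gamma\}.$$

The set $\mathcal S$ is compact, as observed by Gauvin [4]. Indeed, it is closed, and on $\mathcal S$ we have $z_B=0$, $z_N\ge0$, and $d_N^Tz_N=d^T\nabla f(x^*)$. Thus $z$ is bounded, and so is $\lambda$, because $\nabla g^*$ has full column rank.

## 3. The Stabilized Primal-Dual Method

Fix constants $\sigma\in(1,2)$, $0<\chi_1\le\chi_2$, and $\chi_3\ge0$. At a point $w$ with $\mu>0$, the method of [9] selects any parameters satisfying

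$$\chi_1\mu\le\mu_{\min}\le\chi_2\mu,\qquad 0\le\mu_c\le\min(\mu,\chi_3\mu^2). \tag{3.1}$$

It sets $\tilde x_i=\max(x_i,\mu_{\min})$ and $\tilde z_i=\max(z_i,\mu_{\min})$, and obtains the step $\Delta w=(\Delta x,\Delta\lambda,\Delta z)$ from

$$\begin{bmatrix}\nabla^2_{xx}\ell(w)&\nabla g(x)&-I\\ \nabla g(x)^T&0&0\\ \tilde Z&0&\tilde X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta\lambda\\ \Delta z\end{bmatrix}=-\begin{bmatrix}\nabla_x\ell(w)\\ g(x)\\ XZe-\mu_ce\end{bmatrix}. \tag{3.2}$$

Here $X,Z,\tilde X,\tilde Z$ are the diagonal matrices formed from $x,z,\tilde x,\tilde z$. We write $w^+=(x^+,\lambda^+,z^+)=w+\Delta w$.

**ALGORITHM 3.1** (Vicente and Wright [9]). Start from $w^0$ with $(x^0,z^0)>0$, and repeat the following while $\mu(w)>0$.

1. Select $\mu_{\min}$ and $\mu_c$ as in (3.1), and solve (3.2).
2. Take $\alpha=1$ if
$$\|(x^+,z^+)_-\|\le\mu^\sigma\quad\text{and}\quad\mu(w^+)\le\mu^\sigma. \tag{3.3}$$
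Otherwise, choose $\alpha\in(0,1)$ by a fraction-to-the-boundary rule.
3. Replace $w$ by $w+\alpha\Delta w$.

The details of the damping rule do not matter here, since (3.3) will be shown to hold at every iteration.

## 4. Convergence of the Method

Lemma 4.1 bounds the error and the step near one strictly complementary solution. Lemma 4.2 estimates the new residual and makes the constants uniform, and Theorem 4.3 follows by induction.

In the two lemmas, $\mathcal O(\cdot)$, $\Theta(\cdot)$, and $o(1)$ refer to the limit $w\to w^*$. They are uniform over the choices allowed by (3.1) and over all solutions of the linear systems considered.

**LEMMA 4.1.** *Suppose that A.1–A.5 hold, and let $w^*\in\mathcal S$ have $z_N^*>0$. For all $w$ close enough to $w^*$, we have $\operatorname{dist}(w,\mathcal S)=\mathcal O(\mu)$. If also $\mu>0$, then (3.2) has a unique solution, and $\|\Delta w\|=\mathcal O(\mu)$.*

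*Proof.* Near $w^*$, the components of $x_B$ and $z_N$ are positive and bounded away from zero, while $x_N$ and $z_B$ are small. Hence

$$\mu(w)=\|\Phi(w)\|,\qquad\text{where}\quad \Phi(w)=(\nabla_x\ell(w),\,g(x),\,x_N,\,z_B). \tag{4.1}$$

The map $\Phi$ is continuously differentiable, and $\Phi(w^*)=0$. Put $J=\Phi'(w^*)$.

*(A) The null space of $J$ and the error bound.* The equation $J(u,v,s)=0$ reads

$$\nabla^2_{xx}\ell(w^*)u+\nabla g^*v-s=0,\qquad \nabla g^{*T}u=0,\qquad u_N=0,\qquad s_B=0.$$

Multiplying the first equation by $u^T$ gives $u^T\nabla^2_{xx}\ell(w^*)u=0$, so $u=0$ by A.4. The null space of $J$ is therefore

$$T=\{(0,v,s):\ \nabla g^*v=s,\ s_B=0\},$$

and consequently

$$\|q\|=\mathcal O(\|Jq\|)\qquad\text{for } q\in T^\perp. \tag{4.2}$$

Let $\bar w$ be the orthogonal projection of $w$ onto $w^*+T$, so that $\|\bar w-w^*\|\le\|w-w^*\|$. Since $\Phi$ is affine in $(\lambda,z)$, we have $\Phi(\bar w)=0$. Since also $\bar z_N>0$, we have $\bar w\in\mathcal S$. By continuity of $\Phi'$,

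$$J(w-\bar w)=\Phi(w)+o(1)\|w-\bar w\|.$$

Now (4.2) gives $\|w-\bar w\|=\mathcal O(\mu)+o(1)\|w-\bar w\|$, and so

$$\|x-x^*\|\le\operatorname{dist}(w,\mathcal S)\le\|w-\bar w\|=\mathcal O(\mu). \tag{4.3}$$

*(B) The step as an approximate Newton step for $\Phi$.* Suppose that $\mu>0$. To settle existence at the same time, let $t\in\{0,1\}$, and let $\Delta w$ be any solution of (3.2) with its right-hand side multiplied by $t$.

Near $w^*$ we have $\tilde z_N=z_N$ and $\tilde x_B=x_B$. Dividing the rows of the last block of (3.2) by these numbers yields

$$tx_i+\Delta x_i=t\mu_c/z_i-\theta_i\Delta z_i,\qquad \theta_i=\tilde x_i/z_i,\qquad i\in N, \tag{4.4a}$$

$$tz_i+\Delta z_i=t\mu_c/x_i-\theta_i\Delta x_i,\qquad \theta_i=\tilde z_i/x_i,\qquad i\in B. \tag{4.4b}$$

By (4.1), the components of $x_N$ and $z_B$ are at most $\mu$. Thus (3.1) shows that every $\theta_i$ is positive and of size $\Theta(\mu)$. The first two block rows of (3.2), together with (4.4), now give

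$$t\Phi(w)+\Phi'(w)\Delta w=\mathcal O(\mu^2+\mu\|\Delta w\|). \tag{4.5}$$

*(C) The component orthogonal to $T$.* Write $\Delta w=p+q$, where $p=(0,v,s)\in T$ and $q\in T^\perp$. Since $Jq=J\Delta w=\Phi'(w)\Delta w+o(1)\|\Delta w\|$, it follows from (4.2) and (4.5) that

$$\|q\|=\mathcal O(\mu)+o(1)\|\Delta w\|. \tag{4.6}$$

*(D) The component in $T$.* Note that $\Delta x$ and $\Delta z-s$ are subvectors of $q$. Also, $\|p\|=\mathcal O(\|s\|)$, because $\nabla g^*v=s$ and $\nabla g^*$ has full column rank.

By (4.3), we have $g(x)=\nabla g^{*T}(x-x^*)+\mathcal O(\mu^2)$ and $\nabla g(x)=\nabla g^*+\mathcal O(\mu)$. The linearized constraint $tg(x)+\nabla g(x)^T\Delta x=0$ therefore implies

$$\nabla g^{*T}\big(t(x-x^*)+\Delta x\big)=\mathcal O\big(\mu(\mu+\|q\|)\big).$$

Take the inner product with $v$. Since $\nabla g^*v=s$, $s_B=0$, and $x_N^*=0$, the result is

$$\sum_{i\in N}s_i(tx_i+\Delta x_i)=\mathcal O\big(\mu\|s\|(\mu+\|q\|)\big).$$

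Substituting (4.4a), with $\Delta z_i=s_i+\mathcal O(\|q\|)$ and $\mu_c=\mathcal O(\mu^2)$, we obtain

$$\sum_{i\in N}\theta_is_i^2=\mathcal O\big(\mu\|s\|(\mu+\|q\|)\big).$$

The left-hand side is at least a positive constant times $\mu\|s\|^2$. Hence $\|p\|=\mathcal O(\|s\|)=\mathcal O(\mu+\|q\|)$.

Combining this bound with (4.6) gives $\|\Delta w\|=\mathcal O(\mu)+o(1)\|\Delta w\|$, so $\|\Delta w\|=\mathcal O(\mu)$. For $t=0$, this says that the null space of the square matrix in (3.2) is bounded, so the matrix is nonsingular. For $t=1$, it is the required estimate. □

**LEMMA 4.2.** *Suppose that A.1–A.6 hold, and let $\gamma>0$. There are positive constants $\epsilon,\kappa_0,\kappa_1,\kappa_2$ with the following properties. Every $w\in\mathcal N_\gamma(\epsilon)$ satisfies*

$$\operatorname{dist}(w,\mathcal S)\le\kappa_0\mu. \tag{4.7}$$

*If also $\mu>0$, then for every choice (3.1) the system (3.2) has a unique solution, and*

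$$\|\Delta w\|\le\kappa_1\mu,\qquad \|(x^+,z^+)_-\|\le\kappa_2\mu^2,\qquad \mu(w^+)\le\kappa_2\mu^2. \tag{4.8}$$

*Proof.* Fix $w^*\in\mathcal S_\gamma$. By Lemma 4.1, $w^+\to w^*$ as $w\to w^*$, so (4.1) applies at $w^+$. By A.6, $\Phi'$ is Lipschitz continuous near $w^*$. Using (4.5) with $t=1$ and Lemma 4.1, we find

$$\mu(w^+)=\|\Phi(w^+)\|\le\|\Phi(w)+\Phi'(w)\Delta w\|+\mathcal O(\|\Delta w\|^2)=\mathcal O(\mu^2).$$

Each pair $(x_i^+,z_i^+)$ has a positive member, so $\|(x^+,z^+)_-\|\le\|\min(x^+,z^+)\|\le\mu(w^+)$.

All the claims thus hold in an open ball about $w^*$. Finitely many such balls cover the compact set $\mathcal S_\gamma$, and their union contains $\mathcal N_\gamma(\epsilon)$ for some $\epsilon>0$. Take the largest of the corresponding constants. □

**THEOREM 4.3.** *Suppose that A.1–A.5 hold, and let $\gamma>0$. Let $\epsilon,\kappa_0,\kappa_1,\kappa_2$ be any positive constants with the properties stated in Lemma 4.2; such constants exist when A.6 holds. Suppose that $w^0\in\mathcal N_{2\gamma}(\epsilon/2)$ and*

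$$\mu(w^0)\le\min\left\{\frac1{\kappa_2^{1/(2-\sigma)}},\ \frac1{2\kappa_2},\ \frac{\epsilon}{4\kappa_1}\right\}. \tag{4.9}$$

*Then Algorithm 3.1 takes only unit steps, and its iterates stay in $\mathcal N_{2\gamma}(\epsilon)\subset\mathcal N_\gamma(\epsilon)$. They either terminate at a point of $\mathcal S$ or converge q-quadratically to a point of $\mathcal S$.*

*Proof.* Write $\mu_k=\mu(w^k)$, and choose $\hat w\in\mathcal S_{2\gamma}$ with $\|w^0-\hat w\|\le\epsilon/2$. We claim that every iterate satisfies

$$\mu_k\le\mu_0,\qquad \|w^k-\hat w\|+2\kappa_1\mu_k\le\epsilon. \tag{4.10}$$

For $k=0$, this follows from (4.9). Suppose that it holds for some $k$, so that $w^k\in\mathcal N_{2\gamma}(\epsilon)$. If $\mu_k=0$, the algorithm stops, and $w^k\in\mathcal S$ by (4.7). Otherwise, (4.9) gives $\kappa_2\mu_k^2\le\min(\mu_k^\sigma,\mu_k/2)$. By (4.8), the tests (3.3) are passed, and

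$$\|w^{k+1}-w^k\|\le\kappa_1\mu_k,\qquad \mu_{k+1}\le\kappa_2\mu_k^2\le\mu_k/2. \tag{4.11}$$

The distance to $\hat w$ thus grows by at most $\kappa_1\mu_k$, while the term $2\kappa_1\mu_k$ falls by at least that much. This proves (4.10) for $k+1$.

If the sequence is infinite, summing (4.11) shows that it has a limit $w^\infty$, with $\|w^k-w^\infty\|\le2\kappa_1\mu_k$. By (4.7), $w^\infty\in\mathcal S$. The function $\mu$ vanishes at $w^\infty$ and is Lipschitz continuous near it, with some constant $L$. For all large $k$, therefore,

$$\|w^{k+1}-w^\infty\|\le2\kappa_1\mu_{k+1}\le2\kappa_1\kappa_2\mu_k^2\le2\kappa_1\kappa_2L^2\|w^k-w^\infty\|^2.\qquad\square$$

## 5. Discussion

Theorem 4.3 contains [9, Theorem 4.3]. The constants $\kappa_1$ and $\kappa_2$ are those called $\kappa_1(\epsilon,\gamma)$ and $\kappa_2(\epsilon,\gamma,0)$ there, and the error bound (4.7) is also used on $\mathcal N_\gamma(\epsilon)$ in the original proof. The condition on the starting point in [9] is (4.9) with the additional requirement $\mu(w^0)\le\gamma/(2\kappa_1)$. That requirement is not needed, because all iterates are compared with the single point $\hat w$.

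Assumption A.6 cannot be removed from Lemma 4.2, and the rate can be less than quadratic without it. Take $n=1$, no equality constraints, and

$$f(x)=\tfrac12y^2+\tfrac25|y|^{5/2},\qquad y=x-1.$$

Then A.1–A.5 hold with $x^*=1$ and $z^*=0$. Choose $\sigma=5/4$ and $\mu_c=0$. At points with small $y\ne0$ and $|z|\le|y|$, we have $\mu=\Theta(|y|)$. Lemma 4.1 and (4.4b) give $z^+=\mathcal O(y^2)$. The first row of (3.2) reads $f'(x)+f''(x)\Delta x=z^+$, so

$$y^+=\big(\tfrac12+o(1)\big)\,y|y|^{1/2}.$$

The new point again has small $y^+\ne0$ and $|z^+|\le|y^+|$, and the tests (3.3) are passed. The iterates therefore converge with q-order exactly $3/2$.

The other assumptions can be weakened if one is interested in a single solution $w^*\in\mathcal S$ with $z_N^*>0$. The vector $d$ of A.5 served only to make $\mathcal S$ compact. Assumption A.4 served only to show that $J(u,v,s)=0$ implies $u=0$, which is the condition that the multiplier be noncritical in the sense of [8]. Suppose that this condition holds at $w^*$, that $\nabla g^*$ has full column rank, and that A.1 and A.6 hold. Then (4.7) and (4.8) hold in a ball about $w^*$, by the same proofs. The induction of Theorem 4.3, with $\hat w=w^*$, gives finite termination in $\mathcal S$ or q-quadratic convergence to a point of $\mathcal S$ from every starting point close enough to $w^*$.
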